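# STEP COUNTS FOR A METHOD OF CENTERS ALGORITHM ON LINEAR PROGRAMS AND IN THE PLANE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mifflin's method of centers solves each subproblem by steepest ascent with exact line searches, stopping when the gradient norm is at most a fixed positive tolerance. Let $N(t)$ be the total number of steps needed to come within $t$ of the optimal value. For twice continuously differentiable concave problems with a strictly feasible starting point, a bounded initial level set and a nonvanishing objective gradient, his estimates give $N(t)=O(t^{-2})$.

Under these assumptions it is shown that every problem in two variables has $N(t)=O(\ln^2(1/t))$, and that every linear program has $\int_0 tN(t)\,dt<\infty$. The first bound is attained, and the second is sharp on the scale of powers of $\ln(1/t)$. For any values of the algorithm parameters and any integer $j\ge1$, there is a linear program in three variables for which $N(t)$ has exact order $t^{-2}(\ln(1/t))^{-1-1/j}$ from an open set of starting points. Every order $t^{-\gamma}$ with $0<\gamma<2$ also occurs, with four constraints.

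## 1. INTRODUCTION

Let $f$ be maximized over the points of $E^n$ satisfying $g_i(x)\ge0$ for $i=1,\dots,m$, and let $f^*$ be the optimal value. Huard's method of centers [9] moves from a strictly feasible point $x^{k-1}$ to an approximate maximizer $x^k$ of a distance function, such as

$$d^k(x)=\ln\big(f(x)-f(x^{k-1})\big)+\beta\sum_{i=1}^m\ln g_i(x),\qquad \beta>0. \tag{1.1}$$

Mifflin [10] accepted any $x^k$ with $\|\nabla d^k(x^k)\|\le\varepsilon$. He proved linear convergence for concave problems, with bounds on the asymptotic rate that do not involve $\varepsilon$. He also bounded the total number $N(t)$ of steepest ascent steps needed to reach $f^*-f(x^k)\le t$ (see also [11]). His estimates yield $N(t)=O(t^{-2})$. The question considered here is how far this can be improved for linear programs and for problems with few variables.

The ill-conditioning of barrier functions is classical [12], and the worst case of exact line search for a given condition number is known [5]. These facts do not determine $N(t)$, because each subproblem inherits its starting point from the preceding one. Akaike [1] and Forsythe [6] described the asymptotic zigzag of steepest ascent on a quadratic, and Nocedal, Sartenaer and Zhu [13] studied the resulting oscillation of the gradient norm. Hinder and Ye [8] proved an exponential lower bound for gradient steps of fixed size on a logarithmic barrier, and a polynomial upper bound for adaptive steps. The lower bounds of Allamigeon, Benchimol, Gaubert and Joswig [2] concern path following on linear programs of growing dimension. No published lower bound for Mifflin's algorithm on a fixed linear program is known to the writer.

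Section 2 states the algorithm and the assumptions, which are in force throughout. In Section 3 it is shown that $N(t)=O(\ln^2(1/t))$ whenever $n=2$, with no nondegeneracy or strong concavity assumption, and that this order is attained. The reason is Mifflin's choice of $\nabla f(x^{k-1})$ as the first search direction.

In Section 4 it is shown that every linear program satisfies $\int_0tN(t)\,dt<\infty$. Hence $N(t)=o(t^{-2})$, and $N(t)$ cannot stay above a positive multiple of $t^{-2}/\ln(1/t)$.

Section 5 shows that this is nearly all that linearity gives. For example, if $\beta=1$ and $\varepsilon>0$ is arbitrary, the problem

$$\text{maximize } -h\quad\text{subject to}\quad h\pm6y\ge0,\qquad 5\pm(5s+12y)\ge0 \tag{1.2}$$

has an open set of starting points from which $N(t)$ has exact order $t^{-2}/\ln^2(1/t)$. With more constraints, the power of the logarithm can be brought arbitrarily close to one.

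These examples exploit the stopping rule. Each subproblem is a zigzag with an almost constant slope, and one subproblem passes its slope to the next through an explicit map. If the slopes increase slowly to a fixed point of this map, then every subproblem misses the tolerance by a small margin. That margin can be removed only by moving along the optimal edge, in steps whose length is of the order of the squared objective error.

## 2. DEFINITION OF THE ALGORITHM AND BASIC ESTIMATES

The following will be assumed.

(2.1) $g_i(x^0)>0$ for all $i$, and $S^1=\{x\mid f(x)\ge f(x^0),\ g_i(x)\ge0,\ i=1,\dots,m\}$ is compact.

(2.2) $f$ and the $g_i$ are concave and twice continuously differentiable on an open convex set containing $S^1$.

(2.3) $\nabla f\ne0$ on $S^1$.

Let $\hat S^k$ be the set on which all arguments of the logarithms in (1.1) are positive.

**Algorithm** [10, Section 5]**:** Fix $\beta>0$ and $\varepsilon>0$. In subproblem $k$, let $z_1$ maximize $d^k$ on the ray from $x^{k-1}$ in the direction $\nabla f(x^{k-1})$. For $j\ge1$, let $z_{j+1}$ maximize $d^k$ on the ray from $z_j$ in the direction $\nabla d^k(z_j)$. Let $\ell(k)$ be the least $j\ge1$ with $\|\nabla d^k(z_j)\|\le\varepsilon$, and set $x^k=z_{\ell(k)}$.

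Every $\ell(k)$ is finite and the sequence $\{x^k\}$ is infinite [10]. Define

$$t_k=f^*-f(x^k),\qquad N(t)=\sum_{k:\ t_{k-1}>t}\ell(k).$$

The letters $c$ and $C$ denote positive constants, which may change from line to line and do not depend on $k$, $j$ or $t$. The notation $u\asymp v$ means $cv\le u\le Cv$. Estimates of $N(t)$ refer to all sufficiently small $t$.

The first lemma collects results of Mifflin [10, Lemmas 3.1–3.3 and 3.5, Theorem 3.8, Corollary 3.9].

**Lemma 2.1:**

(a) The ratios $t_k/t_{k-1}$ lie in a compact subinterval of $(0,1)$.

(b) $g_i(x^k)\ge ct_k$ for every $i$, and $g_i(x^k)\ge c$ if $g_i$ is positive at some optimal solution.

(c) $g_i(x)\le Cg_i(x^{k-1})$ for $x\in\hat S^k$ and $k\ge2$.

When discussing subproblem $k\ge2$, write $\theta=t_{k-1}$ and $g_0=f-f(x^{k-1})$. Set $\beta_0=1$ and $\beta_i=\beta$ for $i\ge1$. Then

$$H:=-\nabla^2d^k=\sum_{i=0}^m\beta_i\left(\frac{\nabla g_i\nabla g_i^T}{g_i^2}-\frac{\nabla^2g_i}{g_i}\right). \tag{2.4}$$

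The convex set $T^k=\{x\in\hat S^k\mid d^k(x)\ge d^k(z_1)\}$ contains $z_1,z_2,\dots$ and the maximizers of $d^k$. Let $E(x)=\max d^k-d^k(x)$. The next lemma is a form of Lemmas 5.4–5.7 of [10].

**Lemma 2.2:** On $T^k$,

$$g_0\asymp\theta,\qquad g_i\asymp g_i(x^{k-1})\ge c\theta\quad(i\ge1),\qquad E\le C. \tag{2.5}$$

For $1\le j<\ell(k)$,

$$d^k(z_{j+1})-d^k(z_j)\ge c\theta^2\|\nabla d^k(z_j)\|^2. \tag{2.6}$$

*Proof:* For a small constant $c_0$, the point $x^{k-1}+c_0\theta\nabla f(x^{k-1})$ has $g_0\ge c\theta$ and $g_i\ge g_i(x^{k-1})/2$, by (2.3) and Lemma 2.1(b). Hence on $T^k$

$$\ln\frac{g_0}{\theta}+\beta\sum_{i=1}^m\ln\frac{g_i}{g_i(x^{k-1})}\ge-C.$$

Each term is bounded above, by $g_0\le\theta$ and Lemma 2.1(c). Each term is therefore bounded, which gives (2.5).

By (2.4), $\|H\|\le C\theta^{-2}$ on $T^k$. The search ray stays in $T^k$ up to its maximizer, so Taylor's theorem gives (2.6). ∎

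It follows that $\ell(k)=O(\theta^{-2})$, and Lemma 2.1(a) then gives $N(t)=O(t^{-2})$. It also follows that $E(z_j)\ge c\theta^2$ for $j<\ell(k)$. Since $\ln(1/\theta)\asymp k$ for large $k$, this has the following consequence.

(2.7) If, for all large $k$, $E$ decreases by a fixed factor every two steps, then $\ell(k)=O(k)$ and $N(t)=O(\ln^2(1/t))$.

## 3. PROBLEMS IN TWO VARIABLES

Successive search directions are orthogonal. In the plane the algorithm is therefore coordinate ascent in a frame containing $\nabla f(x^{k-1})$. The identification of these two planar methods is familiar (see [4]), and Beck [3] observed that one well-behaved block can govern the rate of alternating minimization. What must be shown here is that the stopping rule for subproblem $k-1$ aligns the frame accurately enough for subproblem $k$.

Take as origin a point of the relative interior of the optimal set $X^*$. Let $v$ be the unit vector along $\nabla f(0)$, and let $v'$ be a unit vector orthogonal to $v$. Call an index $i\in\{0,\dots,m\}$ *parallel* if $v'\cdot\nabla g_i(0)=0$. The index $0$ is parallel. Define

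$$\Lambda=\max\Big\{1,\ \max_{i\text{ not parallel}}1/g_i(x^{k-1})\Big\},$$

so that $\Lambda\le C/\theta$.

Concavity and optimality give

$$-\theta\le f(x)-f^*\le\nabla f(0)\cdot x\le0\qquad\text{on the closure of }\hat S^k. \tag{3.1}$$

Every optimal solution maximizes the concave function $f(x)-\nabla f(0)\cdot x$, so $\nabla f$ is constant on $X^*$. The closures of the sets $\hat S^k$ shrink to $X^*$, so $\nabla f$ tends to $\nabla f(0)$ uniformly on them.

Let $e$ be the unit vector along $\nabla f(x^{k-1})$. Let $e'$ be the image of $v'$ under the rotation taking $v$ to $e$. The odd-numbered steps are parallel to $e$, and the even-numbered steps are parallel to $e'$.

**Lemma 3.1:** For large $k$ and $2\le2j\le\ell(k)$,

$$|e'\cdot\nabla g_i(z_{2j})|\le C\Lambda g_i(z_{2j}),\qquad i=0,\dots,m.$$

*Proof:* Write a point of the closure of $\hat S^k$ as $x=av+bv'$. By (3.1), $a=O(\theta)$. Let $\operatorname{sgn}b=1$ when $b=0$. For a parallel index, concavity along the line through $v'$ gives $(\operatorname{sgn}b)\,v'\cdot\nabla g_i(bv')\le0$. Hence

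$$(\operatorname{sgn}b)\,v'\cdot\nabla g_i(x)\le C\theta. \tag{3.2}$$

Consider the $m+1$ terms of $(\operatorname{sgn}b)\,v'\cdot\nabla d(x)$, where either $d=d^k$ and $x\in T^k$, or $d=d^{k-1}$ and $x=x^{k-1}$. All denominators are at least $c\theta$. The terms with parallel indices are therefore at most $C$, and the others are $O(\Lambda)$. Thus:

(3.3) If $v'\cdot\nabla d(x)=O(\Lambda)$, then each of its terms is $O(\Lambda)$.

The stopping rule allows (3.3) to be applied at $x^{k-1}$. The objective term there has denominator $t_{k-2}-t_{k-1}\asymp\theta$, so $v'\cdot\nabla f(x^{k-1})=O(\Lambda\theta)$. Since $e\to v$, it follows that $\|e'-v'\|\le C\Lambda\theta$.

At $z_{2j}$ one has $e'\cdot\nabla d^k=0$ and $\|\nabla d^k\|\le C/\theta$, so $v'\cdot\nabla d^k=O(\Lambda)$. By (3.3), $|v'\cdot\nabla g_i|\le C\Lambda g_i$. Replacing $v'$ by $e'$ costs $O(\Lambda\theta)=O(\Lambda g_i)$. ∎

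**Theorem 3.2:** If $n=2$, then $\ell(k)=O(k)$ and $N(t)=O(\ln^2(1/t))$.

*Proof:* Let $k$ be large, and let $L$ be the length of the step from $z_{2j}$ to $z_{2j+1}$, where $j\ge1$. This step is parallel to $e$, so $L=O(\theta)$ by (3.1). Along it each $\nabla g_i$ changes by $O(\theta)=O(g_i)$, and the estimate of Lemma 3.1 persists. By (2.4), on this step

$$|e'^THe|\le C\Lambda/\theta,\qquad e^THe\ge (e\cdot\nabla f)^2/g_0^2\ge c/\theta^2 .$$

The first inequality gives $\|\nabla d^k(z_{2j+1})\|\le C\Lambda L/\theta$. The second shows that the step increases $d^k$ by at least $cL^2/\theta^2$. Therefore

$$E(z_{2j})-E(z_{2j+1})\ge c\Lambda^{-2}\|\nabla d^k(z_{2j+1})\|^2. \tag{3.4}$$

Suppose first that every nonparallel constraint is positive at the origin. Then $\Lambda$ is bounded, by Lemma 2.1(b). Since $E\le C$, (3.4) gives $\ell(k)=O(1)$.

Otherwise some nonparallel constraint vanishes at the origin. By (3.1), $X^*$ lies on the line through $v'$. The origin is in its relative interior, so $X^*=\{0\}$. For large $k$, the gradients $\nabla f$ and $\nabla g_i$ are then uniformly independent on $T^k$ for each nonparallel $i$. Choose such an $i$ with $\Lambda=1/g_i(x^{k-1})$. The terms $0$ and $i$ of (2.4) give $H\succeq c\Lambda^2I$ on $T^k$, and hence $E\le C\Lambda^{-2}\|\nabla d^k\|^2$. By (3.4), $(1+c)E(z_{2j+1})\le E(z_{2j})$, and (2.7) applies. ∎

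The order in Theorem 3.2 cannot be lowered.

**Theorem 3.3:** For the problem of maximizing $-h$ subject to $y\ge0$ and $h-y\ge0$, every strictly feasible starting point gives $N(t)\asymp\ln^2(1/t)$.

*Proof:* On $T^k$ all three slacks are $\asymp\theta$. Thus $H_{hh}$, $H_{yy}$ and $-H_{hy}=\beta/(h-y)^2$ are all $\asymp\theta^{-2}$. The steps are parallel to the axes, so $\|\nabla d^k(z_{j+1})\|\ge c\|\nabla d^k(z_j)\|$.

At $x^{k-1}=(h,y)$ the stopping rule gives $\beta/y-\beta/(h-y)=O(1)$. The first step multiplies $h-y$ by $\beta/(1+\beta)$. Hence

$$\partial_yd^k(z_1)=\frac\beta y-\frac{1+\beta}{h-y}=-\frac1{h-y}+O(1).$$

So $\|\nabla d^k(z_1)\|\ge c/\theta$ and $\ell(k)\ge ck$ for large $k$. Summing and using Theorem 3.2 gives the result. ∎

## 4. AN UPPER BOUND FOR LINEAR PROGRAMS

Now let $f$ and the $g_i$ be affine, with $n$ arbitrary. By strict complementarity [7], the constraint indices split into sets $P$ and $Q$ with two properties. First, $f^*-f=\sum_{i\in P}u_ig_i$ with all $u_i>0$. Second, some optimal solution has $g_i>0$ for all $i\in Q$.

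Let $\Pi$ be the orthogonal projection onto the span of $\{\nabla g_i\mid i\in P\}$, which contains $\nabla f$. Write

$$d^k=A+\Phi,\qquad A=\ln g_0+\beta\sum_{i\in P}\ln g_i,\qquad\Phi=\beta\sum_{i\in Q}\ln g_i .$$

On $T^k$, the slacks appearing in $A$ are $\asymp\theta$ and those appearing in $\Phi$ are $\asymp1$. Hence

$$c\theta^{-2}\Pi\preceq-\nabla^2A\preceq C\theta^{-2}\Pi,\qquad\|\nabla\Phi\|\le C. \tag{4.1}$$

The function $\Phi$ does not depend on $k$. The next lemma charges almost all the steps to its increase.

**Lemma 4.1:** For large $k$,

$$c\,t_{k-1}^2\,\ell(k)\le Ct_{k-1}+\Phi(x^k)-\Phi(x^{k-1}).$$

*Proof:* Let $F(x)=\max_{T^k}A-A(x)$. By (2.5) and (4.1), on $T^k$

$$F\le C,\qquad F\le C\theta^2\|\nabla A\|^2. \tag{4.2}$$

Let $K\ge3\sup_k\sup_{T^k}\|\nabla\Phi\|$ be a large constant. Let $j_0$ be the first $j\ge1$ for which $\|\nabla A(z_j)\|<K$ or $j=\ell(k)$.

For $j<j_0$, put $G=\nabla d^k(z_j)$. Then $\|\Pi G\|\ge\|G\|/2$, so by (4.1) the step has length at most $C\theta^2\|G\|$. It changes $\Phi$ by at most $C\theta^2\|G\|$, where $C$ does not depend on $K$. If $K$ is large enough, (2.6) and (4.2) give

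$$F(z_j)-F(z_{j+1})\ge c\theta^2\|G\|^2\ge c'F(z_j)$$

for a constant $c'>0$. Thus $F(z_j)$ decreases geometrically. Since $\|G\|>\varepsilon$, it follows that $j_0=O(\ln(1/\theta))$.

Each of these steps has length at most $C\theta\sqrt{F(z_j)}$, so their total length is $O(\theta)$. The step to $z_1$ also has length $O(\theta)$, because it is parallel to $\nabla f$. Consequently

$$\Phi(z_{j_0})=\Phi(x^{k-1})+O(\theta).$$

If $j_0<\ell(k)$, then $F(z_{j_0})\le C\theta^2$ by (4.2), and (2.6) gives

$$c\theta^2(\ell(k)-j_0)\le d^k(x^k)-d^k(z_{j_0})\le C\theta^2+\Phi(x^k)-\Phi(z_{j_0}).$$

The resulting inequality is trivial if $j_0=\ell(k)$. Since $\theta^2j_0=O(\theta)$, the lemma follows. ∎

**Theorem 4.2:** For every linear program satisfying (2.1) and (2.3),

$$\int_0^{t_0}tN(t)\,dt<\infty .$$

In particular $N(t)=o(t^{-2})$. If the optimal solution is unique, then $N(t)=O(\ln^2(1/t))$.

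*Proof:* The integral equals $\frac12\sum_kt_{k-1}^2\ell(k)$. This sum is finite by Lemma 4.1, because $\sum t_k<\infty$ and $\Phi$ is bounded above on $S^1$. Since $N$ is nonincreasing,

$$t^2N(t)\le2\int_0^tuN(u)\,du\to0.$$

If the optimal solution is unique, then $\Pi=I$. By (4.1), $E\le C\theta^2\|\nabla d^k\|^2$ on $T^k$, and (2.6) and (2.7) apply. ∎

## 5. LOWER BOUNDS FOR LINEAR PROGRAMS IN THREE VARIABLES

By Theorems 3.2 and 4.2, a slow linear program needs at least three variables and more than one optimal solution. Consider, in the variables $(h,y,s)$, the problem

$$\text{maximize }-h\quad\text{subject to}\quad h\pm\mu y\ge0,\qquad g_i(y,s)\ge0\quad(i=3,\dots,m). \tag{5.1}$$

Here the $g_i$ are affine, and the set of $s$ with $g_i(0,s)>0$ for all $i\ge3$ is a nonempty bounded interval. Then (2.1)–(2.3) hold for every strictly feasible $x^0$, and $t_k=h^k$. With $\Phi=\beta\sum_{i\ge3}\ln g_i$,

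$$d^k=\ln(h^{k-1}-h)+\beta\ln(h^2-\mu^2y^2)+\Phi(y,s).$$

Define

$$\rho=\frac{2\beta}{1+2\beta},\qquad\lambda=2\beta\mu^2,\qquad\omega=\frac{1+2\beta}{\mu^2},\qquad\sigma(s)=\Phi_s(0,s).$$

The function $\sigma$ decreases from $+\infty$ to $-\infty$, with $\sigma'<0$. Where $\sigma>0$, let $\kappa(s)=\Phi_y(0,s)/\sigma(s)$. For $a>0$, define $\psi(a)$ and the *return map* $M(a)$ by

$$\sigma(\psi(a))\sqrt{1+a^2}=\varepsilon,\qquad M(a)=\frac{\rho^2}{(1-\rho^2)\,\kappa(\psi(a))-a}. \tag{5.2}$$

Note that $\psi'>0$ and that $M$ does not depend on $\mu$. It will be assumed that

$$M(a^*)=a^*\ \text{ for some }a^*\in(0,1),\qquad\mu^2\ge(1+2\beta)\big(1+4/a^{*2}\big). \tag{5.3}$$

Let $s^*=\psi(a^*)$. Since $\sigma(s^*)^2(1+a^{*-2})=\varepsilon^2/a^{*2}>\varepsilon^2$, there is a compact interval $J$, with $s^*$ in its interior, on which $\sigma>0$ and

$$\sigma(s)^2(1+a^{-2})\ge\varepsilon^2+c\qquad\text{for all $a$ near $a^*$.} \tag{5.4}$$

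In subproblem $k$, introduce scaled variables $\zeta$ and $\eta$ by

$$\delta=(\rho h^{k-1})^2,\qquad h=\sqrt\delta\,(1+\delta\zeta),\qquad y=\delta\eta .$$

Then $h^{k-1}-h=\sqrt\delta\,(1/(2\beta)-\delta\zeta)$ and $h^2-\mu^2y^2=\delta\,((1+\delta\zeta)^2-\mu^2\delta\eta^2)$. Differentiation in the original variables gives $\nabla d^k=(\sqrt\delta X,\,Y,\,\Sigma)$, where

$$X=\lambda(\eta^2-\omega\zeta)+O(\delta),\qquad Y=\kappa(s)\sigma(s)-\lambda\eta+O(\delta),\qquad\Sigma=\sigma(s)+O(\delta). \tag{5.5}$$

These estimates are uniform for bounded $(\zeta,\eta)$ and for $s$ in a neighborhood of $J$. Define the *slope* $p=Y/\Sigma$ and the ratio $r=X/\Sigma$. Then

$$\eta=\frac{\sigma(s)(\kappa(s)-p)}{\lambda}+O(\delta),\qquad r=\frac{\lambda(\eta^2-\omega\zeta)}{\sigma(s)}+O(\delta). \tag{5.6}$$

Choose $\eta_0$ with $\sigma(s)(|\kappa(s)|+2/a^*)/\lambda\le\eta_0-1$ on $J$. Call a point *regular* if

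$$s\in J,\qquad a^*/2\le|p|\le2/a^*,\qquad|\eta|\le\eta_0,\qquad|\zeta|\le2\eta_0^2/\omega .$$

In the next two lemmas $\delta$ is sufficiently small, and the constants depend only on the problem, $\beta$ and $\varepsilon$. A subscript $j$ denotes a value at $z_j$.

A single step can change the zigzag by $O(\delta)$, and a subproblem can take on the order of $1/\delta$ steps. The first lemma shows that these changes do not accumulate.

**Lemma 5.1:** Suppose that $z_1,\dots,z_L$ are regular. Then, uniformly in $L$:

(a) $s_{j+1}-s_j\asymp\delta$ for $j\le L$.

(b) For $j\le L+1$, $p_j=p_1+O(\delta)$ if $j$ is odd, and $p_j=-1/p_1+O(\delta)$ if $j$ is even.

(c) $z_{L+1}$ is regular, provided that $s_{L+1}\in J$ and $a^*/2\le|p_{L+1}|\le2/a^*$.

*Proof:* The displacement $\delta\tau\nabla d^k(z_j)$ adds $(\tau X_j,\ \tau Y_j,\ \delta\tau\Sigma_j)$ to $(\zeta,\eta,s)$. For bounded $\tau$, (5.5) shows that the inner product of the new gradient with $\nabla d^k(z_j)$ is

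$$Y_j^2+\Sigma_j^2-\lambda\tau Y_j^2+O(\delta).$$

Since $|Y_j|\ge c$ and $d^k$ is concave, the line search selects $\tau=(1+p_j^{-2})/\lambda+O(\delta)$. This proves (a), and (a) implies $L\le C/\delta$. It also gives

$$\zeta_{j+1}=(1-w_j)\zeta_j+w_j\,\eta_j^2/\omega+O(\delta),\qquad w_j=\omega(1+p_j^{-2}). \tag{5.7}$$

By (5.3), $\omega\le w_j\le1$. Thus the bound on $|\zeta|$ is preserved, and (c) follows from (5.6).

Orthogonality of successive gradients is the exact identity

$$p_jp_{j+1}=-1-\delta r_jr_{j+1}. \tag{5.8}$$

Hence $p_{j+1}=-1/p_j+O(\delta)$. Together with (a) and (5.6), this shows that $p$, $s$, $\eta$ and $w$ change by $O(\delta)$ in two steps.

Put $D_j=|\zeta_{j+2}-\zeta_j|$. Subtracting two instances of (5.7) gives

$$D_{j+1}\le(1-\omega)D_j+C\delta .$$

Therefore $\sum_{j\le L-2}D_j\le C+CL\delta\le C$. By (5.6), $|r_{j+2}-r_j|\le C(D_j+\delta)$, and so

$$\sum_{j\le L-2}|r_{j+2}-r_j|\le C.$$

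Subtracting two consecutive instances of (5.8) gives

$$p_{j+1}(p_{j+2}-p_j)=-\delta r_{j+1}(r_{j+2}-r_j).$$

Hence $\sum_{j\le L-2}|p_{j+2}-p_j|\le C\delta$. With (5.8), this proves (b). ∎

The next lemma describes a complete subproblem. For $x^k=(h^k,y^k,s^k)$ define

$$a_k=\kappa(s^k)-\frac{\lambda y^k}{\sigma(s^k)(h^k)^2},\qquad \bar a_k=\frac{\rho^2}{(1-\rho^2)\kappa(s^{k-1})-a_{k-1}} .$$

**Lemma 5.2:** Suppose that $(a_{k-1},s^{k-1})$ lies in a sufficiently small fixed neighborhood of $(a^*,s^*)$, and that $\psi(\bar a_k)\ge s^{k-1}$. Then

$$a_k=\bar a_k+O(\delta),\qquad s^k=\psi(\bar a_k)+O(\delta),\qquad h^k=\rho h^{k-1}(1+O(\delta)),$$

and

$$\ell(k)\asymp1+\frac{\psi(\bar a_k)-s^{k-1}}{\delta}.$$

*Proof:* Write $\bar a=\bar a_k$. By (5.3), $\bar a$ is near $a^*$.

The first step changes only $h$. Thus $s_1=s^{k-1}$ and

$$\lambda\eta_1=\rho^{-2}\sigma(s_1)(\kappa(s_1)-a_{k-1}).$$

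The step ends where $X=0$, so $\zeta_1=\eta_1^2/\omega+O(\delta)$. By (5.5),

$$p_1=\kappa(s_1)-\rho^{-2}(\kappa(s_1)-a_{k-1})+O(\delta)=-1/\bar a+O(\delta).$$

So $z_1$ is regular. By induction with Lemma 5.1, the iterates remain regular as long as $s_j\in J$. Their slopes are $-1/\bar a+O(\delta)$ for odd $j$ and $\bar a+O(\delta)$ for even $j$. Moreover,

$$\|\nabla d^k(z_j)\|^2=\sigma(s_j)^2(1+p_j^2)+O(\delta).$$

By (5.4), the stopping test fails at every odd $j$. By (5.2) and $\sigma'<0$, at an even $j$ it fails if $s_j\le\psi(\bar a)-C\delta$, and it succeeds if $s_j\ge\psi(\bar a)+C\delta$.

The sequence $s_j$ starts at or below $\psi(\bar a)$ and increases by $\asymp\delta$ at each step. The subproblem therefore ends at an even index, with $s^k=\psi(\bar a)+O(\delta)$, before leaving $J$. This also gives the estimate of $\ell(k)$.

At the last point $\zeta$ is bounded. This gives the estimate of $h^k$ and shows that $y^k/(h^k)^2=\eta+O(\delta)$. By (5.6), $a_k=p_{\ell(k)}+O(\delta)=\bar a+O(\delta)$. ∎

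The step count is now determined by the behavior of $M$ to the left of its fixed point. Let

$$\varphi(b)=M(a^*-b)-(a^*-b).$$

**Theorem 5.3:** Assume (5.3). Suppose that $\varphi(b)=\alpha b^\nu+O(b^{\nu+1})$, where $\alpha>0$ and $\nu\ge1$ is an integer. If $\nu=1$, suppose also that $1-\alpha=\rho^{2-\gamma}$ with $0<\gamma<2$. Then for a nonempty open set of starting points,

$$N(t)\asymp\begin{cases}t^{-\gamma},&\nu=1,\\[2pt] t^{-2}\,(\ln(1/t))^{-\nu/(\nu-1)},&\nu\ge2.\end{cases}$$

*Proof:* Choose $q<1$ with $q^\nu>\rho^2$, and with $q<1-\alpha$ if $\nu=1$. Choose $\bar\rho>\rho$ with $\bar\rho^2<q^\nu$. Write $b_k=a^*-a_k$.

Take $b_0>0$ small enough that, for some $q'>q$,

$$\alpha b^\nu/2\le\varphi(b)\le(1-q')b\qquad\text{for }0<b\le b_0.$$

Then take $h^0>0$ with $(h^0)^2/b_0^\nu$ sufficiently small, and take $|s^0-\psi(a_0)|<(h^0)^2$. Since $(h^0,a_0,s^0)$ are coordinates for $x^0$, these conditions hold on a nonempty open set. Its points are strictly feasible, because $y^0=O((h^0)^2)$.

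Lemma 5.2 supplies a constant $C_0\ge1$, independent of $x^0$, such that its conclusions imply $|s^k-\psi(a_k)|\le C_0(h^k)^2$. It will be shown by induction that

$$|s^k-\psi(a_k)|\le C_0(h^k)^2,\qquad h^k\le\bar\rho^{\,k}h^0,\qquad q^kb_0\le b_k\le b_0. \tag{5.9}$$

Suppose that (5.9) holds for $k-1$. Then

$$\frac{(h^{k-1})^2}{\varphi(b_{k-1})}\le\xi_k:=\frac{2(h^0)^2}{\alpha b_0^\nu}\left(\frac{\bar\rho^2}{q^\nu}\right)^{k-1}.$$

The numbers $\xi_k$ are uniformly small and summable. Also $\bar a_k=M(a_{k-1})+O((h^{k-1})^2)$. Since $\psi'>0$,

$$\psi(\bar a_k)-s^{k-1}=\psi(M(a_{k-1}))-\psi(a_{k-1})+O((h^{k-1})^2)\asymp\varphi(b_{k-1}).$$

Lemma 5.2 therefore applies and gives

$$b_k=b_{k-1}-\varphi(b_{k-1})(1+O(\xi_k)),\qquad\ell(k)\asymp b_{k-1}^\nu/(h^{k-1})^2. \tag{5.10}$$

The first relation, together with the other conclusions of Lemma 5.2, establishes (5.9) for $k$.

From now on the constants may depend on $x^0$. The relative errors in $h^k/h^{k-1}$ are summable, so $t_k=h^k\asymp\rho^k$.

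If $\nu=1$, then $b_k$ decreases geometrically and

$$b_k/b_{k-1}=1-\alpha+O(b_{k-1}+\xi_k).$$

Hence $b_k\asymp(1-\alpha)^k$ and $\ell(k)\asymp\rho^{-\gamma k}$.

If $\nu\ge2$, then (5.10) gives $b_k^{1-\nu}-b_{k-1}^{1-\nu}\asymp1$. Hence $b_k\asymp k^{-1/(\nu-1)}$ and $\ell(k)\asymp\rho^{-2k}k^{-\nu/(\nu-1)}$.

In both cases $N(t)$ is comparable to its last term, for which $\rho^k\asymp t$. ∎

It remains to realize these return maps by linear constraints. Four constraints already give a Möbius transformation.

**Theorem 5.4:** Let $\beta>0$ and $0<\gamma\le2$. Set

$$a^*=\rho^{2-\gamma/2},\qquad\kappa=\frac{a^*+\rho^2/a^*}{1-\rho^2},$$

and let $\mu$ satisfy the inequality in (5.3). Consider the problem

$$\text{maximize }-h\quad\text{subject to}\quad h\pm\mu y\ge0,\qquad1\pm(s+\kappa y)\ge0 .$$

For every $\varepsilon>0$ there is a nonempty open set of starting points from which $N(t)\asymp t^{-\gamma}$ if $\gamma<2$, and $N(t)\asymp t^{-2}/\ln^2(1/t)$ if $\gamma=2$.

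*Proof:* Here $\kappa(s)$ is the constant $\kappa$, so

$$M(a)=\frac{\rho^2}{a^*+\rho^2/a^*-a}.$$

Thus $M(a^*)=a^*$ and $M'(a^*)=a^{*2}/\rho^2=\rho^{2-\gamma}$. If $\gamma<2$, Theorem 5.3 applies with $\nu=1$. If $\gamma=2$, then $a^*=\rho$ and $\varphi(b)=b^2/(\rho+b)$, so it applies with $\nu=2$. ∎

Problem (1.2) is the case $\beta=1$, $\gamma=2$, $\kappa=12/5$, $\mu=6$.

Additional constraints allow contact of any order between $M$ and the identity.

**Theorem 5.5:** For every $\beta>0$, $\varepsilon>0$ and integer $j\ge1$, there is a linear program with three variables and $j+5$ constraints such that, from a nonempty open set of starting points,

$$N(t)\asymp t^{-2}\,(\ln(1/t))^{-1-1/j}.$$

*Proof:* Put $\nu=j+1$ and $a^*=1/2$, and let $\mu$ satisfy the inequality in (5.3). In (5.1) use the constraints

$$1-s\ge0,\qquad i+s+\kappa_iy\ge0\quad(i=1,\dots,\nu+1).$$

The functions $\sigma$ and $\psi$ do not depend on the $\kappa_i$, whereas

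$$\kappa(s)\sigma(s)=\beta\sum_{i=1}^{\nu+1}\frac{\kappa_i}{i+s}.$$

The Taylor coefficients of orders $0,\dots,\nu$ of the functions $1/(i+s)$ at $s^*$ form a Vandermonde matrix in the distinct numbers $1/(i+s^*)$, up to nonzero row and column factors. The Taylor polynomial of degree $\nu$ of $\kappa(s)$ at $s^*$ can therefore be prescribed arbitrarily. Since $\psi'(a^*)>0$, the $\kappa_i$ can be chosen so that

$$(1-\rho^2)\,\kappa(\psi(a))=a+\frac{\rho^2}{a+(a^*-a)^\nu}+O(|a-a^*|^{\nu+1}).$$

Then $M(a^*)=a^*$ and $\varphi(b)=b^\nu+O(b^{\nu+1})$, and Theorem 5.3 applies. ∎

Theorems 4.2 and 5.5 together determine the critical power of the logarithm.

**Corollary 5.6:** Fix $\beta>0$, $\varepsilon>0$ and a real number $u$. There exist a linear program and a starting point, satisfying (2.1) and (2.3), for which

$$N(t)\ge c\,t^{-2}(\ln(1/t))^{-u}\qquad\text{for all small }t$$

if and only if $u>1$. When $u>1$, three variables suffice and two do not.

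*Proof:* If $u\le1$, the inequality contradicts Theorem 4.2. If $u>1$, apply Theorem 5.5 with $1/j\le u-1$. Two variables are excluded by Theorem 3.2. ∎

In all the examples of Theorems 5.4 and 5.5, $t_k/t_{k-1}\to\rho$, so the outer convergence rate gives no indication of the cost. The proof of Lemma 5.2 also shows that $\|\nabla d^k(z_2)\|\to\varepsilon$. All but two steps of each subproblem are thus spent removing an excess over the tolerance that tends to zero.

The lower bounds are asserted only for exact line searches and for the open sets of starting points constructed above. It remains open whether, for linear programs, $t^2N(t)$ can tend to zero arbitrarily slowly along a subsequence.
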